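\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{Optimal Concentration under Hypergraph Dependence,\\ up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

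\begin{abstract}
Let $X_1,\ldots,X_n$, with values in arbitrary spaces, be functions of $N$ independent random variables, and let a hypergraph $H$ record the dependencies. Paulin proved versions of McDiarmid's and Talagrand's inequalities for such variables that lose a factor $kl$, the maximum degree of $H$ times its maximum edge size. We determine for every $H$, up to logarithmic factors in $N$, how far this factor can be lowered. For a second moment parameter $\kappa$ of the weighted hypergraph, we construct a Hamming Lipschitz function with variance at least $\kappa^2/(C\log 2N)$, and we show that every such function is subgaussian with variance proxy $C\kappa^2\log 2N$. Corresponding bounds hold for the convex distance. For the lines of a $v\times v\times v$ array with independent entries, where $kl=3v$, the best factor is $v^{4/7}$ up to logarithms.
\end{abstract}

\section{Introduction}
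Many locally dependent families arise as functions of overlapping groups of independent random variables. Paulin \cite{Paulin} called this structure hypergraph dependence, and showed that it gives concentration for general functions, and not only for sums. We use his definition, but keep track of the whole hypergraph.

\begin{definition}
Let $H=(R_1,\ldots,R_N)$ be a list of subsets of $[n]$. A random vector $X$ in $\Lambda=\Lambda_1\times\cdots\times\Lambda_n$ is \emph{$H$-dependent} if there are independent random variables $Y_1,\ldots,Y_N$, the \emph{sources}, such that each $X_i$ is a function of $(Y_j: i\in R_j)$. It satisfies \emph{(HD,$k$,$l$)} if, moreover, each $i$ lies in at most $k$ of the sets $R_j$, and $|R_j|\le l$ for all $j$.
\end{definition}

For $c\in\R_+^n$ put $d_c(x,x'):=\sum_i c_i\II[x_i\ne x_i']$. We call $f:\Lambda\to\R$ \emph{$c$-Lipschitz} if $|f(x)-f(x')|\le d_c(x,x')$ for all $x,x'$. With $\|\cdot\|$ denoting the Euclidean norm, Talagrand's convex distance is
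\[d_T(x,A):=\sup_{c\in\R_+^n,\ \|c\|\le1}\ \inf_{x'\in A}d_c(x,x').\]

\begin{thm}[Corollaries 2.1 and 2.2 of \cite{Paulin}]\label{thmPaulin}
If $X$ satisfies (HD,$k$,$l$), $f$ is $c$-Lipschitz and $A\subset\Lambda$, then for $\lambda,t>0$,
\begin{align}
\log\E e^{\lambda(f(X)-\E f(X))}&\le \lambda^2\,kl\,\|c\|^2/8,\label{eqMcD}\\
\PP(X\in A)\,\PP(d_T(X,A)\ge t)&\le \exp\left(-t^2/(10kl)\right).\label{eqTal}
\end{align}
\end{thm}

For sums, the factor $kl$ can be replaced by $l$, see \cite{GLSS,PRW}, and \cite{SSV} for recent extensions. For general Lipschitz functions, later work \cite{ZLWW,Zhang}, surveyed in \cite{ZA}, gives upper bounds in terms of the forest complexity of the dependency graph.

Our aim is to find the best factor in \eqref{eqMcD} and \eqref{eqTal} for each given hypergraph. The following example shows how much room the above results leave.

\begin{example}[Lines of an array]\label{exarray}
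Let $(Y_{xyz})$ be a $v\times v\times v$ array with independent entries. To each of its $3v^2$ axis-parallel lines attach a variable $X_i$ computed from the entries on that line. Call this hypergraph $H_v$. It has $k=v$ and $l=3$. Take all $c_i=1$. Then sums have variance $O(v^2)$, while \eqref{eqMcD} gives $O(v^3)$ for general functions. Grouping the sources into blocks before applying McDiarmid's inequality does not help, since $m$ entries meet at least $m^{2/3}$ lines. Forest complexity does not help either, since it is at least the number $3v^3$ of edges of the dependency graph. We will show that the largest possible variance is $v^{18/7}$, up to a power of $\log v$.
\end{example}

The main result, Theorem \ref{thmlower}, constructs a poorly concentrated function on every hypergraph. Theorem \ref{thmupper} shows that this function is the worst one, up to logarithmic factors. In Section \ref{secapp} we relate the problem to quantum query complexity, and we solve Example \ref{exarray}.

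\subsection{Main definitions}
Throughout, $C$ is an absolute constant that may change from line to line, and $Z$ is a standard Gaussian vector in $\R^N$. As usual for the convex distance, the sets and functions in upper bounds are assumed measurable. For $S\subset[n]$ and $U\subset[N]$ we write
\[c(S):=\sum_{i\in S}c_i,\qquad R(U):=\bigcup_{j\in U}R_j,\qquad c[U]:=c(R(U)).\]
Thus $c[U]$ bounds the Hamming cost of changing the sources in $U$.

\begin{definition}[Optimal constants]
Let $\sigma^2(H,c)$, $s^2(H,c)$ and $\tau(H)$ be the infima of the numbers $\sigma^2$, $s^2$ and $\tau$ for which, respectively,
\[\Var f(X)\le\sigma^2,\qquad \E e^{\lambda(f(X)-\E f(X))}\le e^{\lambda^2s^2/2},\qquad \PP(X\in A)\PP(d_T(X,A)\ge t)\le e^{-t^2/\tau}\]
hold for all spaces $\Lambda$, all $H$-dependent $X$, all $c$-Lipschitz $f$, and all $A\subset\Lambda$, $\lambda\in\R$, $t>0$.
\end{definition}

We compare these constants with a parameter that involves neither functions nor state spaces.

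\begin{definition}[Planting cost]\label{defplant}
Let $a\in\R_+^N$ be a unit vector. A \emph{planting along $a$} is a random vector $\theta\in\R_+^N$, taking finitely many values, such that
\[\E\ip{a}{\theta}=1\qquad\text{and}\qquad \E e^{\ip{\theta}{\theta'}}\le10,\]
where $\theta'$ is an independent copy of $\theta$. We set
\[\kappa(H,c):=\sup_a\,\inf_\theta\,\E\, c[\supp\theta],\qquad \kappa(H):=\sup_{c\in\R_+^n,\ \|c\|\le1}\kappa(H,c),\]
the infimum being over all plantings along $a$.
\end{definition}

The quantity $\E e^{\ip{\theta}{\theta'}}$ is the second moment of the likelihood ratio of $Z+\theta$ to $Z$, a standard tool in detection problems, see \cite{ABDL}. So $\kappa(H,c)$ is the price of moving the least favourable linear statistic by one standard deviation, without the move being easy to detect.

\begin{example}\label{exBernoulli}
Independent Bernoulli variables $\theta_j$ with means $a_j$ form a planting, because $\prod_j(1+(e-1)a_j^2)\le e^{e-1}<10$. Its expected cost is at most $\sum_ja_jc(R_j)$. Hence
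\[\kappa(H,c)^2\le\sum_jc(R_j)^2\le kl\|c\|^2.\]
Theorem \ref{thmPaulin} corresponds to this planting. Correlated plantings can be much cheaper, since the sets $R_j$ that they use may overlap.
\end{example}

Our examples are built from a dual object.

\begin{definition}[Cover]
Let $a\in\R_+^N$ be a unit vector and $r>0$. An \emph{$(a,r)$-cover} of $(H,c)$ assigns to each $U\subset[N]$ with $c[U]\le r$ a vector $z_U\in\R_+^N$ such that $\|z_U\|\le3/4$ and $(z_U)_j\ge a_j$ for all $j\in U$. Its \emph{width} is $\E\max_U|\ip{z_U}{Z}|$.
\end{definition}

The alternative between plantings and covers is modelled on that between spread measures and fractional covers in the theory of thresholds \cite{Talagrand,FKNP}. Gaussian widths of dual families were used by Mendelson, Paouris and Vershynin \cite{MPV} to detect shifts chosen after the noise has been seen; see also \cite{Huang}. For shifts chosen in advance, the least second moment is compared with a testing affinity in \cite{Blocks}. Here we need to handle changes that are both adaptive and of unlimited size, and the nonnegativity of $\theta$ is what allows this.

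\subsection{Lipschitz functions with variable weights}
The following class lets us treat the Hamming and convex distances together.

\begin{definition}
Let $\W\subset\R_+^n$ be nonempty, compact and convex. A function $f:\Lambda\to\R$ is \emph{$\W$-Lipschitz} if there is $\alpha:\Lambda\to\W$ such that $f(x)-f(x')\le d_{\alpha(x)}(x,x')$ for all $x,x'$.
\end{definition}

For $\W=\{c\}$ these are the $c$-Lipschitz functions. For $\W=\{c\in\R_+^n:\|c\|^2\le b\}$ they are the weakly $\alpha$-$(0,b)$ self-bounding functions of \cite{Paulin}. The convex distance belongs to this class with $b=1$: take for $\alpha(x)$ a maximizing weight in its definition.

\section{Results}
We begin with the lower bound.

\begin{thm}\label{thmlower}
For every $H=(R_1,\ldots,R_N)$ and $c\in\R_+^n$ there are independent Gaussian sources $Y_j$ and a $c$-Lipschitz function $f$ of the vectors $X_i:=(Y_j:i\in R_j)$ such that
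\[\Var f(X)\ge\frac{\kappa(H,c)^2}{C\log(2N)}.\]
\end{thm}

The function $f$ is a truncated Hamming distance from a polyhedron. The theorem is the combination of the next two propositions, with $r=\kappa(H,c)/2$ (there is nothing to prove if $\kappa(H,c)=0$). The first of them can also be applied directly to a given hypergraph.

\begin{proposition}\label{propexample}
If $(H,c)$ has an $(a,r)$-cover of width $w$, then there are $X$ and $f$ of the form described in Theorem \ref{thmlower} with
\[\sqrt{\Var f(X)}\ge\frac{r}{72(1+2w)}.\]
\end{proposition}

\begin{proposition}\label{propcover}
If $0<r<\kappa(H,c)$, then for some $a$ there is an $(a,r)$-cover of $(H,c)$ of width at most $C\sqrt{\log(2N)}$.
\end{proposition}

The matching upper bound holds for sources with arbitrary laws.

\begin{thm}\label{thmupper}
Let $X$ be $H$-dependent, let $f$ be $\W$-Lipschitz, and put $\kappa:=\sup_{c\in\W}\kappa(H,c)$. Then for every $\lambda\in\R$,
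\[\log\E e^{\lambda(f(X)-\E f(X))}\le C\lambda^2\kappa^2\log(2N).\]
\end{thm}

\begin{corollary}\label{cormain}
For every $H$ and $c$,
\begin{align}
\frac{\kappa(H,c)^2}{C\log(2N)}&\le\sigma^2(H,c)\le s^2(H,c)\le C\kappa(H,c)^2\log(2N),\label{eqcor1}\\
\frac{\kappa(H)^2}{C\log(2N)}&\le\tau(H)\le C\kappa(H)^2\log(2N).\label{eqcor2}
\end{align}
In particular, the smallest factor that can replace $kl$ for a given $H$, in either \eqref{eqMcD} or \eqref{eqTal}, is within a factor $C\log(2N)$ of $\kappa(H)^2$.
\end{corollary}

\begin{remark}
If no $R_j$ is empty, then $N\le kn$. We do not know whether the logarithms can be removed. As in \cite{Paulin}, the spaces $\Lambda_i$ are unrestricted; we make no claim about lower bounds when, for instance, the $X_i$ must be binary.
\end{remark}

\section{Applications}\label{secapp}
To bound $\kappa$ from above by its definition, one has to treat every direction $a$. We first give a tool that avoids this, and then return to Example \ref{exarray}.

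\subsection{Learning graphs}
Let $L(H,c)$ be the maximum of $\|\varphi(\emptyset)\|$ over all maps $\varphi$ from subsets of $[n]$ to $\R^N$ such that
\begin{equation}\label{eqLG}
\|\varphi(S\cup\{i\})-\varphi(S)\|\le c_i\ \text{ for all $S$ and $i$},\qquad \varphi_j(S)=0\ \text{ whenever }R_j\subset S.
\end{equation}
For $c=\II:=(1,\ldots,1)$, this is the dual form of the learning graph complexity of the certificate structure generated by $R_1,\ldots,R_N$. Belovs and Rosmanis \cite[Definition 9 and Theorem 2]{BR} found this form, and proved that it agrees with the quantum query complexity of the certificate structure up to a constant factor.

\begin{proposition}\label{propLG}
For every $H$ and $c$ we have $\sigma(H,c)\le L(H,c)$. Consequently, $s^2(H,c)\le CL(H,c)^2\log^2(2N)$.
\end{proposition}

Thus every upper bound on the quantum query complexity of this certificate structure is also a concentration inequality for $H$-dependent variables.

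\subsection{Functions of the lines of a random array}
\begin{thm}\label{thmarray}
Let $v\ge2$, and let $H_v$ be the hypergraph of Example \ref{exarray}.
\begin{enumerate}
\item For every $c$, we have $\sigma^2(H_v,c)\le81\,v^{4/7}\|c\|^2$.
\item For unit weights, $\sigma^2(H_v,\II)\ge C^{-1}(v/\log v)^{18/7}$.
\item The smallest factor that can replace $kl=3v$ for $H_v$, in either \eqref{eqMcD} or \eqref{eqTal}, lies between $C^{-1}v^{4/7}(\log v)^{-18/7}$ and $Cv^{4/7}(\log v)^2$.
\end{enumerate}
\end{thm}

\begin{remark}
The largest standard deviation for unit weights is therefore $v^{9/7}$, up to logarithms. This is the exponent of the triangle finding algorithm of Lee, Magniez and Santha \cite{LMS}, and the proof of part 1 is a weighted version of their construction. That exponent is optimal for the learning graph complexity \cite[Proposition 13]{BR}. This does not imply part 2, because \eqref{eqLG} corresponds to a mean square bound on increments, whereas a Lipschitz function needs a bound at every point. Our proof of part 2 borrows the degree classes of \cite{BR}, and adds a sampling step that makes the number of covering sets small.
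\end{remark}

\section{Proofs}
For two source vectors $y,y'$, let $D(y,y'):=\{j:y_j\ne y_j'\}$.

\begin{proof}[Proof of Proposition \ref{propexample}]
Below, $U$ ranges over the sets with $c[U]\le r$. Let $z_U'$ be the coordinatewise minimum of $z_U$ and $a$, and put $\beta_U:=a-z_U'$. Then
\begin{equation}\label{eqbeta}
\beta_U\text{ vanishes on }U,\qquad \ip{\beta_U}{a}\ge1-\|z_U'\|\ge1/4.
\end{equation}
The map $z\mapsto\min(z,a)$ fixes $0$ and does not increase Euclidean distances. By the Sudakov--Fernique inequality,
\[\E\max_U\ip{z_U'}{Z}_+\le\E\max_U\ip{z_U}{Z}_+\le w.\]
Since $Z$ is symmetric, it follows that $\E\max_U|\ip{\beta_U}{Z}|\le1+2w$. Put $\rho:=4(1+2w)$ and
\[A:=\{y\in\R^N:|\ip{\beta_U}{y}|\le\rho\text{ for all }U\}.\]
Markov's inequality gives $\PP(Z\in A)\ge3/4$.

Let $y\in A+9\rho a$ and $y'\in A$. By \eqref{eqbeta}, $\ip{\beta_U}{y-y'}\ge9\rho/4-2\rho>0$ for every $U$, so $y-y'$ is not supported in any $U$. In other words,
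\begin{equation}\label{eqfar}
c[D(y,y')]>r.
\end{equation}

Define $x(y)$ by $x(y)_i:=(y_j:i\in R_j)$, so that $d_c(x(y),x(y'))=c[D(y,y')]$. The function
\[f(x):=\min\Big\{r,\ \inf_{y'\in A}d_c(x,x(y'))\Big\}\]
is $c$-Lipschitz. It is Borel, because linear images of the polyhedron $A$ are polyhedra. The function $g(y):=f(x(y))$ takes values in $[0,r]$, vanishes on $A$, and equals $r$ on $A+9\rho a$ by \eqref{eqfar}. Hence $\psi(t):=\E g(Z+ta)$ satisfies $\psi(0)\le r/4$ and $\psi(9\rho)\ge3r/4$. By the mean value theorem, there is a $t$ with
\[\frac{r}{18\rho}\le\psi'(t)=\E\big[g(Z+ta)\ip{a}{Z}\big]\le\sqrt{\Var g(Z+ta)}.\]
Take $Y:=Z+ta$ and $X:=x(Y)$.
\end{proof}

To construct covers, we need to replace a nonnegative tensor by a short list of vectors. Tensors carry the Euclidean norm of their entries.

\begin{lemma}\label{lemtensor}
Let $m\ge1$, and let $T\in(\R^N)^{\otimes m}$ have nonnegative entries. There is a nonempty set $\D$ of at most $1+N+\cdots+N^{m-1}$ unit vectors in $\R_+^N$ such that
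\[\ip{T}{\theta^{\otimes m}}\le\|T\|\Big(\max_{u\in\D}\ip{u}{\theta}\Big)^m\qquad\text{for all }\theta\in\R_+^N.\]
\end{lemma}

\begin{proof}
The cases $T=0$ and $m=1$ are immediate. Otherwise, let $T^1,\ldots,T^N$ be the slices of $T$ along the first index. Let $\D$ consist of the sets obtained for these slices by induction, together with the unit vector $u^0:=(\|T^j\|/\|T\|)_{j\le N}$. With $b:=\max_{u\in\D}\ip{u}{\theta}$,
\[\ip{T}{\theta^{\otimes m}}=\sum_j\theta_j\ip{T^j}{\theta^{\otimes(m-1)}}\le b^{m-1}\sum_j\theta_j\|T^j\|=b^{m-1}\|T\|\ip{u^0}{\theta}\le b^m\|T\|.\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{propcover}]
Choose $a$ such that every planting along $a$ has expected cost greater than $r$. Let
\[\Theta:=\{\theta\in\R_+^N:\ip{a}{\theta}=1,\ c[\supp\theta]\le r\}.\]
If $\Theta$ is empty, then every $U$ with $c[U]\le r$ is disjoint from $\supp a$, and $z_U=0$ is a cover. So assume that $\Theta\ne\emptyset$.

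In the Hilbert space $\bigoplus_{m\ge0}(\R^N)^{\otimes m}$, put $\Phi(\theta):=(\theta^{\otimes m}/\sqrt{m!})_{m\ge0}$. Then $\ip{\Phi(\theta)}{\Phi(\theta')}=e^{\ip{\theta}{\theta'}}$. No finitely supported law on $\Theta$ is a planting, so every convex combination of the vectors $\Phi(\theta)$, $\theta\in\Theta$, has squared norm greater than $10$. Let $T=(T_m)_{m\ge0}$ be the point of least norm in their closed convex hull. Its entries are nonnegative, and
\begin{equation}\label{eqsep}
\ip{T}{\Phi(\theta)}\ge\|T\|^2\ge\sqrt{10}\,\|T\|>0\qquad\text{for all }\theta\in\Theta.
\end{equation}

For $m\ge1$, let $\D_m$ be the set that Lemma \ref{lemtensor} gives for $T_m$. Put $b_m:=\sqrt{\max(2,m/4)}$ and $\D:=\bigcup_{m\ge1}b_m^{-1}\D_m$. We claim that
\begin{equation}\label{eqdict}
\sup_{z\in\D}\ip{z}{\theta}>1\qquad\text{for all }\theta\in\Theta.
\end{equation}
Indeed, $m!\ge(m/e)^m$ gives
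\[\sum_{m\ge0}\frac{b_m^{2m}}{m!}\le e^2+\sum_{m\ge1}(e/4)^m<10.\]
If \eqref{eqdict} failed at some $\theta$, the lemma and the Cauchy--Schwarz inequality would give
\[\ip{T}{\Phi(\theta)}\le\sum_{m\ge0}\|T_m\|\frac{b_m^m}{\sqrt{m!}}<\sqrt{10}\,\|T\|,\]
contrary to \eqref{eqsep}.

Let $K$ be the closed convex hull of $\D$. It is a compact subset of $\R_+^N$, and its elements have norm at most $2^{-1/2}<3/4$. Fix $U$ with $c[U]\le r$. If $U\cap\supp a=\emptyset$, put $z_U=0$. Otherwise consider the simplex with vertices $e_j/a_j$, $j\in U\cap\supp a$, where $e_j$ is the $j$th basis vector. It is contained in $\Theta$. By \eqref{eqdict} and the minimax theorem, some $z_U\in K$ satisfies $\ip{z_U}{\theta}\ge1$ on the whole simplex. At the vertices this says $(z_U)_j\ge a_j$. So $(z_U)$ is an $(a,r)$-cover.

Its width is at most $\E\sup_{z\in\D}|\ip{z}{Z}|$. We have $2|\D_m|\le2mN^{m-1}\le(2N)^m$ and $b_m^2\ge m/4$. For $t\ge4\sqrt{\log(2N)}$, a union bound gives
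\[\PP\Big(\sup_{z\in\D}|\ip{z}{Z}|>t\Big)\le\sum_{m\ge1}\big(2Ne^{-t^2/8}\big)^m\le\sum_{m\ge1}e^{-mt^2/16}\le2e^{-t^2/16}.\]
Integrating over $t$ completes the proof, and with it the proof of Theorem \ref{thmlower}.
\end{proof}

We prepare for Theorem \ref{thmupper} with two lemmas. Fix $H$ and $\W$, and let $\kappa$ be as in that theorem. Call a function $g$ on a product of $N$ spaces \emph{admissible} if there is a map $\alpha$ into $\W$ such that
\[g(y)-g(y')\le\alpha(y)[D(y,y')]\qquad\text{for all }y,y'.\]
If $f$ is $\W$-Lipschitz and $X$ is $H$-dependent, then $f(X)$ is an admissible function of the sources. Admissibility is preserved by coordinatewise substitutions $y_j=\psi_j(z_j)$. Define
\[M:=\sup\big\{\|\E[g(Z)Z]\|:\ g:\R^N\to\R\text{ admissible}\big\}.\]
This is finite, because $\|\E[g(Z)Z]\|^2\le\Var g(Z)$ and the oscillation of $g$ is at most $\max_{c\in\W}c([n])$.

\begin{lemma}\label{lemM}
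$M\le26\kappa$.
\end{lemma}

\begin{proof}
Let $g$ be admissible with $b:=\E[g(Z)Z]\ne0$. After changing the signs of some coordinates, we may assume that $b\in\R_+^N$. Put $a:=b/\|b\|$ and $c:=\E\alpha(Z)\in\W$. Given $\eta>0$, take a planting $\theta$ along $a$, independent of $Z$, with $\E c[\supp\theta]\le\kappa+\eta$. For $\varepsilon:=1/(4\sqrt{10})$,
\begin{equation}\label{eqcost}
\E g(Z)-\E g(Z-\varepsilon\theta)\le\E\,\alpha(Z)[\supp\theta]=\E\, c[\supp\theta]\le\kappa+\eta.
\end{equation}

The Hermite expansion of $g$ gives $\E g(Z+h)=\sum_{m\ge0}\ip{g_m}{h^{\otimes m}}/\sqrt{m!}$ for $h\in\R^N$. Here $g_m$ is a symmetric tensor, $\|g_m\|$ is the $L^2$ norm of the component of $g$ of degree $m$, and $g_1=b$. We have $\E\ip{b}{\theta}=\|b\|$ and
\[\sum_{m\ge0}\frac{\|\E\theta^{\otimes m}\|^2}{m!}=\E e^{\ip{\theta}{\theta'}}\le10.\]
By the Cauchy--Schwarz inequality, the left side of \eqref{eqcost} is therefore at least
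\begin{equation}\label{eqsignal}
\varepsilon\|b\|-\sqrt{10}\Big(\sum_{m\ge2}\varepsilon^{2m}\|g_m\|^2\Big)^{1/2}.
\end{equation}

To bound this sum, let $G(x):=\E g((x+Z)/\sqrt2)$. Then $\nabla G(x)=\E[g((x+Z)/\sqrt2)Z]$. The function $z\mapsto g((x+z)/\sqrt2)$ is admissible, so $\|\nabla G\|\le M$ everywhere. The Gaussian Poincar\'e inequality yields
\[\sum_{m\ge1}2^{-m}\|g_m\|^2=\Var G(Z)\le M^2.\]
Since $2\varepsilon^2\le1$, the sum in \eqref{eqsignal} is at most $4\varepsilon^4M^2$. Hence
\[\|b\|\le\frac{\kappa+\eta}{\varepsilon}+2\sqrt{10}\,\varepsilon M=4\sqrt{10}\,(\kappa+\eta)+\frac M2.\]
Let $\eta\to0$ and take the supremum over $g$. This gives $M\le8\sqrt{10}\,\kappa\le26\kappa$.
\end{proof}

\begin{lemma}\label{lemsqrt}
For $c\in\W$ and $U\subset[N]$, we have $c[U]\le M\sqrt{2\pi|U|}$.
\end{lemma}

\begin{proof}
Assign each $i\in R(U)$ to one $j\in U$ with $i\in R_j$, and let $d_j$ be the total weight assigned to $j$. The function $g(z):=\sum_{j\in U}d_j\II[z_j>0]$ is admissible, with $\alpha\equiv c$. Thus $\|d\|/\sqrt{2\pi}=\|\E[g(Z)Z]\|\le M$. Finally, $c[U]=\sum_{j\in U}d_j\le\sqrt{|U|}\,\|d\|$.
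\end{proof}

\begin{proof}[Proof of Theorem \ref{thmupper}]
We use the Brownian martingale approach to Gaussian concentration, see \cite{Pisier}, stopping shortly before time $1$.

Write $f(X)=g(Y)$ with $g$ admissible. Let $\xi=(\xi_{j,m})_{j,m\le N}$ have independent entries, with $\xi_{j,m}$ distributed as $Y_j$. Cut $\R$ into $N$ intervals of equal standard Gaussian measure, and let $I(t)$ be the index of the interval containing $t$. For every value of $\xi$, the function
\[g_\xi(z):=g\big(\xi_{1,I(z_1)},\ldots,\xi_{N,I(z_N)}\big)\]
is admissible on $\R^N$. If $B$ is a standard Brownian motion in $\R^N$, independent of $\xi$, then $g_\xi(B_1)$ has the law of $f(X)$.

Let $h(\xi):=\E[g_\xi(B_1)\mid\xi]$. Each of the $N^2$ entries of $\xi$ is selected with probability $1/N$. By Lemma \ref{lemsqrt}, changing one entry changes $h$ by at most $\sqrt{2\pi}M/N$. McDiarmid's inequality for independent variables gives
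\begin{equation}\label{eqpart1}
\log\E e^{\lambda(h(\xi)-\E f(X))}\le\pi\lambda^2M^2/4.
\end{equation}

Now fix $\xi$, and take expectations conditionally on it. Put $\delta:=(2N)^{-4}$ and $u(t,x):=\E g_\xi(x+\sqrt{1-t}\,Z)$. The martingale $F_t:=u(t,B_t)$ starts at $h(\xi)$. For $t<1$,
\[\|\nabla u(t,x)\|=\frac{\|\E[g_\xi(x+\sqrt{1-t}\,Z)Z]\|}{\sqrt{1-t}}\le\frac{M}{\sqrt{1-t}}.\]
So the quadratic variation of $F$ up to time $1-\delta$ is at most $M^2\log(1/\delta)=4M^2\log(2N)$, and
\begin{equation}\label{eqpart2}
\log\E e^{\lambda(F_{1-\delta}-h(\xi))}\le2\lambda^2M^2\log(2N).
\end{equation}

For the remaining time, let $B_1':=B_{1-\delta}+\sqrt\delta\,Z$ with $Z$ independent of $B$, and put
\[V:=g_\xi(B_1)-g_\xi(B_1'),\qquad D:=\{j:I(B_{1,j})\ne I(B_{1,j}')\}.\]
The variable $V$ is symmetric, and $V^2\le2\pi M^2|D|$ by Lemma \ref{lemsqrt}. The events $\{j\in D\}$ are independent. The density of $B_{1-\delta,j}$ is at most $\pi^{-1/2}$, and $\E|B_{1,j}-B_{1,j}'|=2\sqrt{\delta/\pi}$. Conditioning on the two increments after time $1-\delta$, we see that a given point lies between $B_{1,j}$ and $B_{1,j}'$ with probability at most $\sqrt\delta$. Hence $\PP(j\in D)\le N\sqrt\delta=1/(4N)$, and $\E e^{|D|}\le e^{(e-1)/4}<2$. In particular $\E|D|^m\le m!$ for all $m\ge1$.

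Since $F_{1-\delta}=\E[g_\xi(B_1')\mid B]$, Jensen's inequality and $(2m)!\ge2^m(m!)^2$ give
\begin{equation}\label{eqpart3}
\E e^{\lambda(g_\xi(B_1)-F_{1-\delta})}\le\E e^{\lambda V}\le\sum_{m\ge0}\frac{(2\pi\lambda^2M^2)^m\,m!}{(2m)!}\le e^{\pi\lambda^2M^2}.
\end{equation}
Combine \eqref{eqpart2} and \eqref{eqpart3}, both at $2\lambda$, by the Cauchy--Schwarz inequality. Then integrate over $\xi$ using \eqref{eqpart1}. We obtain
\[\log\E e^{\lambda(f(X)-\E f(X))}\le\lambda^2M^2\big(4\log(2N)+9\pi/4\big)\le15\lambda^2M^2\log(2N),\]
and Lemma \ref{lemM} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cormain}]
The outer inequalities of \eqref{eqcor1} are Theorems \ref{thmlower} and \ref{thmupper}. The middle one follows by letting $\lambda\to0$.

By Theorem \ref{thmupper}, $d_T(X,A)$ is subgaussian with variance proxy $s^2:=C\kappa(H)^2\log(2N)$. Let $\mu$ be its mean. Since it vanishes when $X\in A$,
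\[\PP(X\in A)\,\PP(d_T(X,A)\ge t)\le\exp\Big(-\frac{\mu^2+(t-\mu)_+^2}{2s^2}\Big)\le e^{-t^2/(4s^2)}.\]
This is the upper bound in \eqref{eqcor2}.

Conversely, let $f$ be $c$-Lipschitz with $\|c\|\le1$, and let $m$ be a median of $f(X)$. For $A=\{f\le m\}$ we have $f(x)-m\le d_T(x,A)$, and similarly for $-f$. For every $\tau>\tau(H)$ we get $\PP(|f(X)-m|\ge t)\le4e^{-t^2/\tau}$, and so $\Var f(X)\le4\tau$. Now apply Theorem \ref{thmlower} and take the supremum over $c$.

The last assertion follows because $\kappa(H,c)$ is homogeneous of degree one in $c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propLG}]
Let $X$ be $H$-dependent and $f$ be $c$-Lipschitz. Fix $x^*\in\Lambda$. For $S\subset[n]$, let $f_S$ be the value of $f$ at the point that agrees with $x^*$ on $S$ and with $X$ elsewhere. Then $|f_{S\cup\{i\}}-f_S|\le c_i$. Put
\[\Delta_j:=\E[\,\cdot\mid Y_1,\ldots,Y_j]-\E[\,\cdot\mid Y_1,\ldots,Y_{j-1}],\qquad \varphi_j(S):=\|\Delta_jf_S\|_{L^2}.\]
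If $R_j\subset S$, then $f_S$ does not involve $Y_j$, so $\varphi_j(S)=0$. By the triangle inequality and the orthogonality of martingale differences,
\[\|\varphi(S\cup\{i\})-\varphi(S)\|^2\le\sum_j\|\Delta_j(f_{S\cup\{i\}}-f_S)\|_{L^2}^2\le c_i^2.\]
Thus $\varphi$ satisfies \eqref{eqLG}, and $\Var f(X)=\|\varphi(\emptyset)\|^2\le L(H,c)^2$. The second assertion follows from \eqref{eqcor1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmarray}]
Identify the lines of the array with the edges of the complete tripartite graph with parts $V_1,V_2,V_3$, each of size $v$. The source $j=(x,y,z)$ is then a triangle, and $R_j=\{xy,yz,xz\}$.

\medskip\noindent\emph{Part 1.} Let $\varphi$ satisfy \eqref{eqLG}. Then $\|\varphi(S')-\varphi(S)\|\le c(S'\setminus S)$ whenever $S\subset S'$. Put $u:=v^{1/7}$, $p:=u^{-3}$ and $q:=u^{-2}$. Choose independent random sets $A\subset V_1$ and $B,B'\subset V_2$, which contain each vertex independently with probabilities $p$, $q$ and $q$. We will use repeatedly that a random set $\Gamma$ of this kind, with density $\gamma\ge1/v$, satisfies
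\begin{equation}\label{eqsample}
\E\Big(\sum_{x\in\Gamma}d_x\Big)^2\le\gamma^2\Big(\sum_xd_x\Big)^2+\gamma\sum_xd_x^2\le2\gamma^2v\sum_xd_x^2.
\end{equation}

For $j=(x,y,z)$ write $A_x:=A\cup\{x\}$, $B_y:=B\cup\{y\}$ and $B_y':=B'\cup\{y\}$. Define edge sets
\begin{gather*}
S_j^0:=\emptyset,\qquad S_j^1:=A\times B,\qquad S_j^2:=A_x\times B,\qquad S_j^3:=A_x\times B_y,\\
S_j^4:=S_j^3\cup\big((B_y\cap B')\times\{z\}\big),\qquad S_j^5:=S_j^4\cup\{yz\},\qquad S_j^6:=S_j^5\cup\{xz\}.
\end{gather*}
Note that $S_j^5=S_j^3\cup((B_y\cap B_y')\times\{z\})$. Since $R_j\subset S_j^6$, we have $\varphi_j(S_j^6)=0$, and Minkowski's inequality gives
\[\|\varphi(\emptyset)\|\le\sum_{m=1}^6\sqrt{Q_m},\qquad Q_m:=\sum_j\E\big(\varphi_j(S_j^m)-\varphi_j(S_j^{m-1})\big)^2.\]

The set $A_x$ has the law of $A$ conditioned on $x\in A$, and likewise for $B_y$ and $B_y'$. For example, with $T_z:=(A\times B)\cup((B\cap B')\times\{z\})$,
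\[Q_6=\frac1{pq^2}\,\E\sum_{z\in V_3}\ \sum_{x\in A}\ \sum_{y\in B\cap B'}\big(\varphi_{xyz}(T_z\cup\{xz\})-\varphi_{xyz}(T_z)\big)^2.\]
The two edge sets here do not depend on $y$, so the innermost sum is at most $c_{xz}^2$. We treat the other terms in the same way, conditioning on $x\in A$ for $Q_3$, and on $x\in A$, $y\in B$ for $Q_4$ and $Q_5$. In each case we first sum over the indices on which the two edge sets no longer depend. With \eqref{eqsample}, applied twice for $Q_1$, this gives
\begin{align*}
Q_1&\le\E\, c(A\times B)^2\le4p^2q^2v^2\|c\|^2=4u^4\|c\|^2,\\
Q_2&\le\textstyle\sum_x\E\, c(\{x\}\times B)^2\le2q^2v\|c\|^2=2u^3\|c\|^2,\\
Q_3&\le p^{-1}\textstyle\sum_y\E\, c(A\times\{y\})^2\le2pv\|c\|^2=2u^4\|c\|^2,\\
Q_4&\le(pq)^{-1}\textstyle\sum_z\E\, c((B\cap B')\times\{z\})^2\le2p^{-1}q^3v\|c\|^2=2u^4\|c\|^2,\\
Q_5&\le(pq)^{-1}\textstyle\sum_{y,z}\PP(y\in B)\,c_{yz}^2\le u^3\|c\|^2,\\
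Q_6&\le(pq^2)^{-1}\textstyle\sum_{x,z}\PP(x\in A)\,c_{xz}^2\le u^4\|c\|^2.
\end{align*}
Therefore $L(H_v,c)\le(4+3\sqrt2)u^2\|c\|\le9v^{2/7}\|c\|$, and Proposition \ref{propLG} applies.

\medskip\noindent\emph{Part 2.} Since $\sigma^2(H_v,\II)\ge1/4$, we may assume that $v$ is large. Put $t:=\lfloor(v/\log v)^{3/7}\rfloor$, and let $a$ have all coordinates equal to $v^{-3/2}$. By Proposition \ref{propexample}, it suffices to construct an $(a,t^3)$-cover of width at most $C$.

Let $U$ be a set of sources for which the graph $S:=R(U)$ has at most $t^3$ edges. Every element of $U$ is a triangle of $S$. Degrees and neighbours below refer to $S$. Let $J:=\lceil\log_2(2v)\rceil$, and split $V_3$ into the classes
\[W_0:=\{z:\deg z\le t\},\qquad W_i:=\{z:2^{i-1}t<\deg z\le2^it\}\quad(1\le i\le J).\]
At most $\sum_{z\in W_0}(\deg z)^2\le t^4$ triangles of $S$ meet $W_0$. For $i\ge1$ we have $|W_i|\le2^{1-i}t^2$.

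Fix $i\ge1$. Let $W_i'$ contain each vertex of $W_i$ independently with probability $1/t$. Let $P_i$ be the set of all pairs in $V_1\times V_2$ with a common neighbour in $W_i'$. The expected sum of the degrees in $W_i'$ is at most $t^2$. An edge $xy$ with $m$ common neighbours in $W_i$ lies outside $P_i$ with probability $(1-1/t)^m$, and $m(1-1/t)^m\le t/e$. So the expected number of triangles $(x,y,z)$ of $S$ with $z\in W_i$ and $(x,y)\notin P_i$ is at most $t^4/e$. As $1/2+1/e<1$, Markov's inequality lets us fix $W_i'$, as a function of $S$, so that there are at most $t^4$ such triangles and
\[\sum_{z\in W_i'}\deg z\le2t^2.\]
It follows that $|P_i|\le\sum_{z\in W_i'}(\deg z)^2\le2^{i+1}t^3$.

Put $K_i:=P_i\times W_i$ for $1\le i\le J$. Let $K_0$ be the set of triangles of $S$ that lie in none of these sets. Then $U\subset K_0\cup\cdots\cup K_J$, and
\[|K_0|\le(J+1)t^4,\qquad |K_i|\le4t^5\quad(1\le i\le J).\]
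Define $z_U:=v^{-3/2}\sum_{i=0}^J\II_{K_i}$. This vector dominates $a$ on $U$. Its norm is at most $v^{-3/2}(\sqrt{J+1}\,t^2+2Jt^{5/2})$, which is below $3/4$ for large $v$. So $(z_U)$ is a cover.

To bound its width, we count the possible sets $K_i$ as $U$ varies. The set $K_0$ is determined by $S$, so it takes at most $(4v^2)^{t^3}$ values. For $i\ge1$, the set $K_i$ is determined by the at most $2t^2$ edges at $W_i'$ and the at most $t^2$ vertices of $W_i$. So it takes at most $(4v^2)^{3t^2}$ values. The expected maximum of $|\ip{z}{Z}|$ over $m$ vectors $z$ of norm at most $\rho$ is at most $\rho\sqrt{2\log(2m)}$. Applying this to each $i$ separately, we find that the width is at most
\[Cv^{-3/2}\Big(\sqrt{(J+1)t^4\cdot t^3\log v}+J\sqrt{t^5\cdot t^2\log v}\Big)\le C\Big(\frac{t^7\log^3v}{v^3}\Big)^{1/2}\le C.\]

\medskip\noindent\emph{Part 3.} Part 1 and Theorem \ref{thmlower} give $\kappa(H_v)^2\le Cv^{4/7}\log v$, and Corollary \ref{cormain} gives the upper bounds. For the lower bounds, take $c=\II/\sqrt{3v^2}$, which is a unit vector. By part 2, $\sigma^2(H_v,c)\ge C^{-1}v^{4/7}(\log v)^{-18/7}$. We saw in the proof of Corollary \ref{cormain} that both $s^2(H_v,c)$ and $4\tau(H_v)$ are at least $\sigma^2(H_v,c)$.
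\end{proof}

\end{document}
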